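\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Removing the condition number from the\\ positive semidefinite Procrustes problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the positive semidefinite Procrustes (PSDP) problem one minimizes $\|AX-B\|_F$ over
symmetric positive semidefinite matrices $A$. Gillis and Sharma reduce it to a subproblem of
order $r=\operatorname{rank}(X)$, and the iteration bound of their method is proportional to
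the condition number $\kappa$ of $X$. We give a reduction to a subproblem whose conditioning
is prescribed by the user, with explicit formulas that turn an inexact solution of the
subproblem into a feasible and nearly optimal $A$. As a consequence,
$O(\sqrt{\min\{r,\log 2\kappa\}/\epsilon})$ eigenvalue decompositions of order $r$ give a
residual within a factor $1+\epsilon$ of the infimum. Moreover, $O(\epsilon^{-3/4})$ of them
give a residual within $\epsilon\|B\|_F$ of the infimum, independently of the condition number
and of the dimensions. Both bounds hold whether or not the infimum is attained. We also show
that for $r\ge3$ there is no exact formula in terms of radicals and eigenvalue decompositions
of order less than $(3^r-1)/2$.
\end{abstract}

\section{Introduction}

For $X,B\in\R^{n,m}$ with $X\ne0$, the positive semidefinite Procrustes (PSDP) problem is
\begin{equation}\label{P}
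\opt:=\inf_{A\succeq0}\|AX-B\|_F^2. \tag{$\mathcal P$}
\end{equation}
It arises, for instance, when a compliance matrix is estimated from measured forces and
displacements, and its study goes back to Allwright~\cite{All} and Woodgate~\cite{Woo}.
Higham found closed forms for the case $X=I$~\cite{HigA} and for the problem in which $A$ is
only required to be symmetric~\cite{HigB}.

Let $\sigma_1\ge\dots\ge\sigma_r>0$ be the nonzero singular values of $X$ and let
$\kappa=\sigma_1/\sigma_r$. Extending a result of Liao~\cite{Liao}, Gillis and
Sharma~\cite[Theorem~3.1]{GS} express the infimum, and the optimal or nearly optimal matrices,
through the solution of a strongly convex subproblem of order $r$. This removes the zero
singular values of $X$, but not the small ones. The Hessian of the subproblem has condition
number $\kappa^2$, and the fast gradient method solves it at the rate $(1-1/\kappa)^t$, with
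$O(r^3)$ operations per iteration. For large $\kappa$ they propose a recursive initialization,
which is supported by experiments. They leave open whether the subproblem has an analytic
solution.

Later work includes a spectral projected gradient method~\cite{Ovi}, iterative methods for
two-sided matrix nearness problems~\cite{LL,WLL}, and the extension of the semi-analytical
approach to non-symmetric matrices~\cite{BGS,GSi}, again with the rate $(1-1/\kappa)^t$.
Interior-point methods are much less sensitive to $\kappa$, but each of their steps involves a
linear system in $r(r+1)/2$ unknowns. We know of no earlier method with $O(r^3)$ operations per
iteration whose iteration bound is independent of $r$ and grows more slowly than a power of
$\kappa$. An explicit expression for the solution was announced in~\cite{Peng}; see the account
in~\cite{BGS}. We have not examined that expression, but Theorem~\ref{thm:galois} excludes any
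general formula for~\eqref{P} built from the usual matrix decompositions.

\paragraph{Notation} We write $\circ$ for the entrywise product,
$\langle\cdot,\cdot\rangle$ for the trace inner product and $J$ for the all-ones matrix. For a
matrix $W$ with positive entries, $\|R\|_W^2=\sum_{i,j}W_{ij}R_{ij}^2$. The spectral positive
and negative parts of a symmetric matrix $R$ are $R_+,R_-\succeq0$, so that $R=R_+-R_-$.
As in~\cite{GS}, arithmetic is exact and an eigenvalue decomposition of order $r$ is counted as
$O(r^3)$ operations.

\subsection{Contributions and outline of the paper}

Give the index $i$ the \emph{level} $b(i)=\lfloor\log_2(\sigma_1/\sigma_i)\rfloor$, and let
$\ell$ be the number of distinct levels. Then
\[
\ell\le\min\{r,\ 1+\log_2\kappa\}.
\]
Section~2 contains three lemmas. In Section~3 we prove the new reduction
(Theorem~\ref{thm:main}). For any $\tau\in(0,1]$, it replaces the subproblem of~\cite{GS} by
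one with condition number at most $1+1/\tau$. The loss is at most a factor $1+2\ell\tau$ in
the objective or, with a second formula, $O(\tau^{2/3})\|B\|_F$ in the residual.

In Section~4 we deduce that $t$ iterations, each requiring one eigenvalue decomposition of
order $r$, yield matrices $A_t,A_t'\succeq0$ with the following guarantees
(Theorem~\ref{thm:alg}).
\begin{itemize}
\item A relative error bound in which $\kappa$ enters at most logarithmically:
\[
\|A_tX-B\|_F^2\le\Big(1+\frac{8\ell}{(t+1)^2}\Big)\opt .
\]
\item An additive error bound in which $\kappa$, $r$, $n$ and $m$ do not enter:
\[
\|A_t'X-B\|_F\le\sqrt{\opt}+\frac{1000}{(t+1)^{4/3}}\|B\|_F .
\]
\end{itemize}
The only case set aside is the one in which Higham's formula already solves the subproblem.
Linear convergence is retained, with the rate $(1+\kappa^{-1/2})^{-t}$.

In Section~5 we answer the question of an analytic solution in the negative
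(Theorem~\ref{thm:galois}).

\section{Preliminary results}

Let $X=U_1\Sigma V_1^T$ be a compact singular value decomposition (SVD), with
$\Sigma=\diag(\sigma_1,\dots,\sigma_r)$, and let $U=[U_1\ U_2]$ and $V=[V_1\ V_2]$ be
orthogonal. Put $C=U_1^TBV_1$ and $H=U_2^TBV_1\Sigma^{-1}$. Define symmetric matrices of
order $r$ by
\begin{equation}\label{eq:KWM}
K_{ij}=\frac{2\sigma_i\sigma_j}{\sigma_i^2+\sigma_j^2}\in(0,1],\qquad
W_{ij}=\frac1{K_{ij}},\qquad
M_{ij}=\sqrt{\sigma_i\sigma_j}\;\frac{\sigma_jC_{ij}+\sigma_iC_{ji}}{\sigma_i^2+\sigma_j^2},
\end{equation}
and set
\[
\rho=\|C\|_F^2-\|M\|_W^2+\|BV_2\|_F^2,\qquad \Delta=\min_{Y\succeq0}\|Y-M\|_W .
\]
The minimum is a projection onto a closed convex cone, so it is attained at a unique
$\hat Y$. For $Y\succ0$, let
\begin{equation}\label{eq:lift}
\A(Y)=U\begin{bmatrix}A_{11}&H^T\\ H&HA_{11}^{-1}H^T\end{bmatrix}U^T,
\qquad\text{where } A_{11}=\Sigma^{-1/2}Y\Sigma^{-1/2}.
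\end{equation}

The first lemma is the reduction of~\cite{GS}, centered at Higham's symmetric
solution~\cite{HigB} and written after a diagonal congruence. Such congruences are a familiar
way to precondition quadratic semidefinite programs; see, e.g., \cite{JST}.

\begin{lemma}\label{lem:red}
For every $Y\succ0$, the matrix $\A(Y)$ is positive semidefinite and
\[
\|\A(Y)X-B\|_F^2=\rho+\|Y-M\|_W^2 .
\]
Moreover $\opt=\rho+\Delta^2$, $\rho\ge0$ and $\Delta\le\|M\|_W\le\|B\|_F$. The solution of
the subproblem $\min_{A_{11}\succeq0}\|A_{11}\Sigma-C\|_F^2$ of~\cite{GS} is
$\hat A_{11}=\Sigma^{-1/2}\hat Y\Sigma^{-1/2}$.
\end{lemma}

\begin{proof}
Let $A$ be symmetric and $A_{ij}=U_i^TAU_j$. The blocks of $U^T(AX-B)V$ give
\[
\|AX-B\|_F^2=\|A_{11}\Sigma-C\|_F^2+\|(A_{21}-H)\Sigma\|_F^2+\|BV_2\|_F^2 .
\]
With $Y=\Sigma^{1/2}A_{11}\Sigma^{1/2}$ we have
$(A_{11}\Sigma)_{ij}=Y_{ij}\sqrt{\sigma_j/\sigma_i}$. Averaging the terms $(i,j)$ and $(j,i)$
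and completing the square,
\[
\|A_{11}\Sigma-C\|_F^2=\|Y-M\|_W^2+\|C\|_F^2-\|M\|_W^2 .
\]
This proves the formulas for the residual and for $\hat A_{11}$, and shows that
$\opt\ge\rho+\Delta^2$. Taking $Y=M$ gives $\|M\|_W\le\|C\|_F\le\|B\|_F$ and $\rho\ge0$.
Taking $Y=0$ gives $\Delta\le\|M\|_W$. The Schur complement of $A_{11}$ in~\eqref{eq:lift}
is zero, so $\A(Y)\succeq0$. Finally, the matrices $\A(\hat Y+\eta I)$ with $\eta\downarrow0$
show that $\opt\le\rho+\Delta^2$.
\end{proof}

Every symmetric $M$ occurs, with $\rho=0$: take $X=\Sigma$ and $B=\Sigma^{-1/2}M\Sigma^{1/2}$.
If $M\succeq0$, then $\hat Y=M$, and \cite[Theorem~3.1]{GS} describes the optimal or nearly
optimal matrices in closed form. We may therefore concentrate on $M\not\succeq0$.

The weights $W_{ij}$ can be as large as $\kappa/2$, but only far from the diagonal. Two
singular values on the same level differ by a factor less than $2$, and two whose levels
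differ by $d\ge1$ differ by a factor more than $2^{d-1}$. Hence
\begin{equation}\label{eq:weights}
W_{ij}\le\tfrac54\quad\text{if } b(i)=b(j),\qquad\qquad W_{ij}\ge2^{|b(i)-b(j)|-2}
\quad\text{for all } i,j.
\end{equation}
We will restore feasibility by changing only entries of the first kind. Partition a symmetric
matrix $R$ into blocks $R^{pq}$, where $p$ and $q$ range over the $\ell$ levels. For
$d\in\mathbb Z$, let $R^{[d]}$ be obtained from $R$ by setting to zero all blocks with
$q-p\ne d$. Let $\D(R)$ be the block diagonal matrix with
\[
\D(R)^{pp}=\sum_q\big(R^{pq}(R^{pq})^T\big)^{1/2}.
\]
This is a form of block diagonal dominance, in the spirit of~\cite{FV}. Grouping the singular
values into well-conditioned blocks is suggested by the initialization in~\cite{GS}.

\begin{lemma}\label{lem:dom}
For every symmetric $R$ we have $\D(R)\succeq R$, and
\[
\|\D(R)\|_W\le\sqrt{5\ell/4}\;\|R\|_F,\qquad
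\|\D(R)\|_W\le\sqrt{5/4}\,\sum_{d\in\mathbb Z}\|R^{[d]}\|_F .
\]
\end{lemma}

\begin{proof}
For $p<q$, let $R^{pq}=P\Gamma Q^T$ be a compact SVD. Then
\[
\begin{bmatrix}(R^{pq}R^{qp})^{1/2}&-R^{pq}\\-R^{qp}&(R^{qp}R^{pq})^{1/2}\end{bmatrix}
=\begin{bmatrix}P\\-Q\end{bmatrix}\Gamma\begin{bmatrix}P\\-Q\end{bmatrix}^T\succeq0 .
\]
The matrix $\D(R)-R$ is the sum of these matrices and of the matrices $2(R^{pp})_-$, each
padded with zeros. Thus $\D(R)\succeq R$. By~\eqref{eq:weights} and the triangle inequality,
\[
\|\D(R)\|_W^2\le\frac54\sum_p\Big(\sum_q\|R^{pq}\|_F\Big)^2 .
\]
The Cauchy--Schwarz inequality for the $\ell$ terms of the inner sum gives the first bound.
For the second, write $q=p+d$ and apply the triangle inequality to the sum over $d$ of the
vectors $(\|R^{p,p+d}\|_F)_p$, where absent blocks count as zero.
\end{proof}

To eliminate $\ell$, we will make a matrix block banded while keeping it positive
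semidefinite. We do so with the classical Fej\'er--Korovkin window, used as in the IMS
localization formula~\cite{CFKS}.

\begin{lemma}\label{lem:taper}
Let $\tau\in(0,1]$ and $L=\lfloor\tau^{-1/3}\rfloor$. Put
$w_k=\sqrt{2/(L+1)}\,\sin\frac{\pi k}{L+1}$ for $1\le k\le L$, and $w_k=0$ for all other
integers $k$. Define
\[
\theta(d)=\sum_kw_kw_{k+d},\qquad T_{ij}=\theta\big(b(i)-b(j)\big).
\]
Then $T\succeq0$, $0\le\theta\le1$, $\theta(d)=0$ for $|d|\ge L$, and
$1-\theta(d)\le5\tau^{2/3}d^2$ for all $d$.
\end{lemma}

\begin{proof}
The sequence $w$ is a nonnegative unit vector supported on $L$ consecutive integers, and $T$
is a Gram matrix of translates of $w$. This gives the first three claims. For $1\le k\le L$ we
have $w_{k-1}+w_{k+1}=2w_k\cos\frac{\pi}{L+1}$, so $\theta(1)=\cos\frac\pi{L+1}$. By the
triangle inequality,
\[
1-\theta(d)=\tfrac12\|w-w_{\cdot+d}\|_2^2\le d^2\big(1-\theta(1)\big)
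\le\frac{\pi^2d^2}{2(L+1)^2}\le5\tau^{2/3}d^2. \qedhere
\]
\end{proof}

\section{Semi-analytical solutions from a well-conditioned subproblem}

For $\tau\in(0,1]$, consider the subproblem
\begin{equation}\label{Pt}
\Delta_\tau^2:=\min_{Y\succeq0}g_\tau(Y),\qquad
g_\tau(Y):=\sum_{i,j}\frac{(Y_{ij}-M_{ij})^2}{K_{ij}+\tau}. \tag{$\mathcal P_\tau$}
\end{equation}
Its weights lie between $1/(1+\tau)$ and $1/\tau$. Its Hessian therefore has condition number
at most $1+1/\tau$, whatever $X$ is. The limit $\tau=0$ is the subproblem of~\cite{GS}, in the
variables of Lemma~\ref{lem:red}.

A solution of~\eqref{Pt} may have errors in entries whose true weight $W_{ij}$ is much larger
than $1/\tau$, so it cannot be inserted directly in~\eqref{eq:lift}. The next theorem shows
that these errors can be exchanged for a small block diagonal term.

\begin{theorem}\label{thm:main}
Let $X,B\in\R^{n,m}$ be such that $M\not\succeq0$, and let $\tau\in(0,1]$. Then
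\begin{equation}\label{eq:sandwich}
\rho+\Delta_\tau^2\;\le\;\opt\;\le\;\rho+\big(1+\tfrac54\ell\tau\big)\Delta_\tau^2 .
\end{equation}
Further, let $Y\succeq0$ be any matrix of order $r$, and put
\[
\delta=\sqrt{g_\tau(Y)},\qquad N_{ij}=\frac{\tau\,(Y_{ij}-M_{ij})}{K_{ij}+\tau},\qquad
F=Y-N,\qquad \eta=\frac{\tau\delta}{5\sqrt r}.
\]
\begin{enumerate}
\item The matrix $A=\A\big(F+\D(N)+\eta I\big)$ is well defined and positive semidefinite, and
\[
\|AX-B\|_F^2\le\rho+(1+2\ell\tau)\,\delta^2 .
\]
If $\delta\le\Delta$, then
\begin{equation}\label{eq:rel}
\|(U_1^TAU_1-\hat A_{11})\Sigma\|_F^2\;\le\;\|AX-B\|_F^2-\opt\;\le\;2\ell\tau\Delta^2
\;\le\;2\ell\tau\,\opt .
\end{equation}
\item With $T$ as in Lemma~\ref{lem:taper}, the matrix
$A'=\A\big(F+\D(T\circ Y-F)+\eta I\big)$ is well defined and positive semidefinite.
If $\delta\le\Delta$, then
\begin{equation}\label{eq:abs}
\|A'X-B\|_F\le\sqrt{\opt}+390\,\tau^{2/3}\|B\|_F .
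\end{equation}
\end{enumerate}
The condition $\delta\le\Delta$ holds, in particular, for the solution of~\eqref{Pt}.
\end{theorem}

\begin{proof}
Since $Y\ne M$, we have $\delta>0$ and $\eta>0$. Let $E=F-M$, so that
$E_{ij}=K_{ij}(Y_{ij}-M_{ij})/(K_{ij}+\tau)$. Comparing entries gives
$\|E\|_W^2+\tau^{-1}\|N\|_F^2=\delta^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\|E\|_W+\gamma\|N\|_F\le\sqrt{1+\gamma^2\tau}\;\delta\qquad\text{for every }\gamma\ge0 .
\end{equation}
Lemma~\ref{lem:dom} and~\eqref{eq:cs} yield
\begin{equation}\label{eq:repair}
F+\D(N)\succeq F+N=Y\succeq0,\qquad
\|F+\D(N)-M\|_W\le\sqrt{1+\tfrac54\ell\tau}\;\delta .
\end{equation}
For the solution of~\eqref{Pt}, this gives $\Delta^2\le(1+\frac54\ell\tau)\Delta_\tau^2$.
Conversely, $\Delta_\tau^2\le g_\tau(\hat Y)\le\Delta^2$. Together with Lemma~\ref{lem:red},
this proves~\eqref{eq:sandwich} and the last sentence of the theorem.

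\smallskip
\noindent\emph{Part 1.} By~\eqref{eq:repair}, $\tilde Y=F+\D(N)+\eta I$ is positive definite.
Since $\|\eta I\|_W=\tau\delta/5$ and $\sqrt{1+5\ell\tau/4}\le3\ell/2$,
\[
\|\tilde Y-M\|_W^2\le\Big(\sqrt{1+\tfrac54\ell\tau}+\tfrac\tau5\Big)^2\delta^2
\le\Big(1+\big(\tfrac54+\tfrac35+\tfrac1{25}\big)\ell\tau\Big)\delta^2
\le(1+2\ell\tau)\delta^2 .
\]
Lemma~\ref{lem:red} now gives the bound on the residual and the last two inequalities
in~\eqref{eq:rel}. Because $\hat Y$ is the projection of $M$ onto a convex set containing
$\tilde Y$,
\[
\|(U_1^TAU_1-\hat A_{11})\Sigma\|_F^2=\|\tilde Y-\hat Y\|_W^2\le\|\tilde Y-M\|_W^2-\Delta^2,
\]
which is the first inequality in~\eqref{eq:rel}.

\smallskip
\noindent\emph{Part 2.} Let $R=T\circ Y-F=T\circ N-(J-T)\circ F$. By Lemma~\ref{lem:dom} and
the Schur product theorem, $F+\D(R)\succeq T\circ Y\succeq0$. Hence $Y'=F+\D(R)+\eta I$ is
positive definite. We have $R^{[d]}=\theta(d)N^{[d]}-(1-\theta(d))F^{[d]}$, and
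$\|F^{[d]}\|_F^2\le2^{2-|d|}\|F^{[d]}\|_W^2$ by~\eqref{eq:weights}. Lemma~\ref{lem:taper} and
the Cauchy--Schwarz inequality give
\begin{align*}
\sum_d\|R^{[d]}\|_F
&\le\sum_{|d|<L}\|N^{[d]}\|_F+5\tau^{2/3}\sum_{d\ne0}d^2\|F^{[d]}\|_F\\
&\le\sqrt{2L}\,\|N\|_F+5\tau^{2/3}\Big(\sum_{d\ne0}d^4\,2^{2-|d|}\Big)^{1/2}\|F\|_W .
\end{align*}
The sum in parentheses equals $1200$, because $\sum_{d\ge1}d^42^{-d}=150$. Suppose that
$\delta\le\Delta$. Then $\delta\le\|B\|_F$ and $\|F\|_W\le\|M\|_W+\delta\le2\|B\|_F$.
The second bound of Lemma~\ref{lem:dom} and $10\sqrt{1500}<388$ imply
\[
\|\D(R)\|_W\le\sqrt{5L/2}\,\|N\|_F+388\,\tau^{2/3}\|B\|_F .
\]
Using~\eqref{eq:cs} and $L\tau\le\tau^{2/3}$, we obtain
\[
\|Y'-M\|_W\le\sqrt{1+\tfrac52\tau^{2/3}}\;\delta+388\,\tau^{2/3}\|B\|_F+\frac{\tau\delta}5
\le\Delta+390\,\tau^{2/3}\|B\|_F .
\]
Finally, $\sqrt{\rho+(\Delta+x)^2}\le\sqrt{\rho+\Delta^2}+x$ for $x\ge0$, so
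Lemma~\ref{lem:red} gives~\eqref{eq:abs}.
\end{proof}

The same correction estimates the infimum without solving any subproblem.

\begin{corollary}\label{cor:closed}
For all $X\neq0$ and $B$,
\[
\rho+\|M_-\|_F^2\;\le\;\opt\;\le\;\rho+\|\D(M_-)\|_W^2\;\le\;\rho+\tfrac54\ell\,\|M_-\|_F^2 .
\]
\end{corollary}

\begin{proof}
As $W_{ij}\ge1$, we have $\Delta\ge\min_{Y\succeq0}\|Y-M\|_F=\|M_-\|_F$. The upper bounds
follow from Lemma~\ref{lem:dom}, since $M+\D(M_-)\succeq M_+\succeq0$.
\end{proof}

\begin{remark}
The factor $\ell$ in~\eqref{eq:sandwich} and in Corollary~\ref{cor:closed} cannot be replaced
by $o(\ell)$. Take $\sigma_i=2^{-i}$ and $M=-J/r$, with $\rho=0$. Then $\ell=r$,
$\|M_-\|_F=1$ and $\Delta_\tau^2\le g_\tau(0)\le1/\tau$. The row sums of $K$ are at most $5$,
so $1\le\langle\hat Y-M,J/r\rangle\le\Delta\|J/r\|_K\le\Delta\sqrt{5/r}$. Hence
$\opt\ge\ell/5$.
\end{remark}

\subsection{Computational cost of the reduction}\label{sec:cost}

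The compact SVD of $X$ and the matrices $C$, $M$ and $U_2H=(BV_1-U_1C)\Sigma^{-1}$ cost
$O(mn\min\{m,n\})$ operations. If level $p$ contains $r_p$ indices, then $\D(R)$ costs
$O(\sum_{p,q}r_p^2r_q)=O(r^3)$. The matrix $T$ costs $O(Lr^2)$, and~\eqref{eq:lift} costs
$O(n^2r)$.

\section{An algorithm for the PSDP problem}

Theorem~\ref{thm:main} does not need the solution of~\eqref{Pt}. Any $Y\succeq0$ with
$g_\tau(Y)\le\Delta^2$ will do, and we now compute one in finitely many steps.

\subsection{A dual fast gradient method}

We apply Nesterov's accelerated method with averaging~\cite{Nes}, in the one-projection form
of~\cite{GN}, to the dual function
\[
\varphi(S)=\tfrac12\|S\|_K^2+\langle M,S\rangle,\qquad S\succeq0 .
\]
The method and its estimate sequence are standard. What matters here is that the estimate
sequence certifies exactly the inequality required by Theorem~\ref{thm:main}.

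Let $\mu=\min_{i,j}K_{ij}=2\kappa/(1+\kappa^2)\ge1/\kappa$ and $K_0=K-\mu J$.

\medskip
\noindent\textbf{Algorithm DFGM.} Set $\alpha_0=0$ and $S_0=P_0=\bar Z_0=0$.
For $k=1,\dots,t$, let $a_k$ be the positive root of
$a_k^2=(1+\mu\alpha_{k-1})(\alpha_{k-1}+a_k)$, and compute, row by row,
\begin{align*}
\alpha_k&=\alpha_{k-1}+a_k, &
Z_k&=(\alpha_{k-1}S_{k-1}+a_kP_{k-1})/\alpha_k,\\
\bar Z_k&=(\alpha_{k-1}\bar Z_{k-1}+a_kZ_k)/\alpha_k, &
G_k&=M+K_0\circ\bar Z_k,\\
P_k&=(G_k)_-/(\mu+1/\alpha_k), &
S_k&=(\alpha_{k-1}S_{k-1}+a_kP_k)/\alpha_k .
\end{align*}
Return $Y_t=(G_t)_+$.

\begin{lemma}\label{lem:dfgm}
Let $t\ge1$ and
\[
\tau_t=\min\Big\{\frac4{(t+1)^2},\ \big(1+\kappa^{-1/2}\big)^{1-t}\Big\}.
\]
Then $g_\tau(Y_t)\le\Delta^2$ for every $\tau\in[\tau_t,1]$.
\end{lemma}

\begin{proof}
We have $\alpha_1=1$. From $a_k\ge\sqrt{\alpha_k}$ we get
$\sqrt{\alpha_k}-\sqrt{\alpha_{k-1}}\ge\frac12$, and from $a_k\ge\sqrt\mu\,\alpha_{k-1}$ we get
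$\alpha_k\ge(1+\kappa^{-1/2})\alpha_{k-1}$. Hence $1/\alpha_t\le\tau_t$. Since $g_\tau$
decreases with $\tau$, it suffices to treat $\tau=1/\alpha_t$.

Let $h(S)=\frac12\langle K_0\circ S,S\rangle$. The entries of $K_0$ lie in $[0,1]$, so $h$ is
convex and $0\le h(S)\le\frac12\|S\|_F^2$. The convex functions
\[
\varphi_k(S):=\varphi(S)-h(S-Z_k)=\langle M+K_0\circ Z_k,S\rangle+\tfrac\mu2\|S\|_F^2-h(Z_k)
\]
therefore satisfy $\varphi_k(S)\le\varphi(S)\le\varphi_k(S)+\frac12\|S-Z_k\|_F^2$. Put
$\psi_0(S)=\frac12\|S\|_F^2$ and
\[
\psi_k(S):=\psi_{k-1}(S)+a_k\varphi_k(S)
=\frac{1+\mu\alpha_k}2\|S\|_F^2+\alpha_k\langle G_k,S\rangle-\sum_{i\le k}a_ih(Z_i).
\]
The minimizer of $\psi_k$ over $S\succeq0$ is $P_k$. We claim that
$\psi_k(P_k)\ge\alpha_k\varphi(S_k)$. This holds for $k=0$. If it holds for $k-1$, then strong
convexity of $\psi_{k-1}$ and the identity $P_k-P_{k-1}=\frac{\alpha_k}{a_k}(S_k-Z_k)$ give
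\begin{align*}
\psi_k(P_k)
&\ge\alpha_{k-1}\varphi_k(S_{k-1})+\frac{1+\mu\alpha_{k-1}}2\|P_k-P_{k-1}\|_F^2
+a_k\varphi_k(P_k)\\
&\ge\alpha_k\Big(\varphi_k(S_k)+\tfrac12\|S_k-Z_k\|_F^2\Big)\ge\alpha_k\varphi(S_k),
\end{align*}
which proves the claim. For every $S\succeq0$ we have $\langle\hat Y,S\rangle\ge0$, and thus
\[
\varphi(S)\ge\tfrac12\|S\|_K^2+\langle M-\hat Y,S\rangle
\ge\tfrac12\|S\|_K^2-\Delta\|S\|_K\ge-\tfrac12\Delta^2 .
\]
Since $\langle G_t,P_t\rangle=-(\mu+\tau)\|P_t\|_F^2$ and $h$ is convex, it follows that
\begin{equation}\label{eq:energy}
(\mu+\tau)\|P_t\|_F^2+2h(\bar Z_t)\le-2\psi_t(P_t)/\alpha_t\le-2\varphi(S_t)\le\Delta^2 .
\end{equation}
Finally, $Y_t-M=K_0\circ\bar Z_t+(\mu+\tau)P_t$ and $(K_0)_{ij}+\mu+\tau=K_{ij}+\tau$. By the
Cauchy--Schwarz inequality,
\[
\frac{(Y_t-M)_{ij}^2}{K_{ij}+\tau}\le(K_0)_{ij}(\bar Z_t)_{ij}^2+(\mu+\tau)(P_t)_{ij}^2 .
\]
Summing over $i,j$ and using~\eqref{eq:energy} completes the proof.
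\end{proof}

\subsection{Combination with the reduction}

\begin{theorem}\label{thm:alg}
Let $X,B\in\R^{n,m}$ be such that $M\not\succeq0$, and let $t\ge1$. In
$O(mn\min\{m,n\}+n^2r+tr^3)$ operations one can compute $A_t,A_t'\succeq0$ such that
\begin{align}
\|A_tX-B\|_F^2&\le(1+2\ell\tau_t)\,\opt\le\Big(1+\frac{8\ell}{(t+1)^2}\Big)\opt,
\label{eq:alg1}\\
\|A_t'X-B\|_F&\le\sqrt{\opt}+\frac{1000}{(t+1)^{4/3}}\,\|B\|_F . \label{eq:alg2}
\end{align}
Moreover, $\|(U_1^TA_tU_1-\hat A_{11})\Sigma\|_F^2\le2\ell\tau_t\,\opt$.
\end{theorem}

\begin{proof}
Run DFGM and apply Theorem~\ref{thm:main} to $Y=Y_t$, with $\tau=\tau_t$ in part~1 and
$\tau=4/(t+1)^2$ in part~2. In both cases $\delta\le\Delta$ by Lemma~\ref{lem:dfgm}. Also,
$390\cdot4^{2/3}<1000$. An iteration costs one eigenvalue decomposition and $O(r^2)$ further
operations. The remaining costs are those of Section~\ref{sec:cost}, with $L\le t$.
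\end{proof}

\begin{remark}
The ill-conditioned experiments in~\cite{GS} have $\kappa=10^6$, so $\ell\le20$.
By~\eqref{eq:alg1}, $900$ iterations guarantee $\|A_tX-B\|_F\le1.0001\sqrt\opt$ on such
problems, whatever their size. In the comparison with an interior-point solver in~\cite{GS},
the first-order method did not reach this accuracy in the allotted time for two of the three
ill-conditioned families. Its guaranteed contraction factor after $900$ iterations is
$(1-10^{-6})^{900}>0.999$. This is a comparison of bounds; we report no experiments.
\end{remark}

\section{Nonexistence of an analytical solution}

We now show that the approximations above cannot be replaced by an exact formula. The use of
Galois groups for such a purpose goes back to Bajaj~\cite{Baj}; see Duff~\cite{Duff} for a
recent treatment that includes low-rank approximation. We determine the group by the method of
Harris~\cite{Har}. The number $\nu$ below is known as the generic Euclidean distance degree of
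the symmetric matrices of rank one~\cite{DHOST}. Our weights are not generic, so we argue
directly.

\begin{theorem}\label{thm:galois}
Let $r\ge3$ and $\nu=(3^r-1)/2$. Let $X=\diag(\sigma_1,\dots,\sigma_r)$, where
$\sigma_1>\dots>\sigma_r>0$ are squares of rational numbers. There is $B\in\Q^{r,r}$ for which
$\opt$ is algebraic of degree $\nu$, and the Galois group of its minimal polynomial is the
symmetric group $\mathfrak S_\nu$.

For this $B$, neither $\opt$ nor the optimal matrix can be obtained from $X$ and $B$ by
finitely many arithmetic operations, radicals, and extractions of roots of polynomials of degree
less than $\nu$. In particular, eigenvalue decompositions and SVDs of order less than $\nu$ do
not suffice.
\end{theorem}

\begin{proof}
We take $B=\Sigma^{-1/2}M\Sigma^{1/2}$ with $M$ rational and symmetric, so that
$\opt=\Delta^2$. For $s\in\C^r$ put $Q(s)=\sum_{i,j}K_{ij}s_i^2s_j^2$ and
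$c(s)=\frac14\nabla Q(s)=(K\circ ss^T)s$. For complex symmetric $M$, consider the system
\begin{equation}\label{eq:cubic}
Ms+c(s)=0 .
\end{equation}

\noindent\emph{Step 1: the solutions.} The matrix $K$ is a diagonal scaling of the Cauchy
matrix $[1/(\sigma_i^2+\sigma_j^2)]$, so all its minors are nonzero. Restricting to the support
of $s$, we see that $c(s)=0$ only for $s=0$. Thus~\eqref{eq:cubic} never has solutions at
infinity. By B\'ezout's theorem it has $3^r$ solutions counted with multiplicity, and the set
$\Omega$ of matrices $M$ for which they are all simple is Zariski open.

Let $M=-\diag(y)$. The solutions with support $\mathcal I$ are given by
\[
s_i^2=\lambda_{\mathcal I,i}(y):=(K_{\mathcal I}^{-1}y_{\mathcal I})_i,\qquad i\in\mathcal I,
\]
where $K_{\mathcal I}$ is a principal submatrix. If none of these linear forms vanishes, we get
$\sum_{\mathcal I}2^{|\mathcal I|}=3^r$ distinct solutions, so $M\in\Omega$. Over $\Omega$, the
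classes $\{s,-s\}$ of nonzero solutions form a covering of degree $\nu$. Let
$\mathcal G\subseteq\mathfrak S_\nu$ be its monodromy group.

\smallskip
\noindent\emph{Step 2: $\mathcal G$ contains a transposition.} All entries of
$K_{\mathcal I}^{-1}$ are nonzero, so $\lambda_{\mathcal I,i}$ involves exactly the variables
indexed by $\mathcal I$. For fixed $\mathcal I$ the forms are linearly independent. Hence the
hyperplanes $\lambda_{\mathcal I,i}=0$ are pairwise distinct. Let $y$ describe a small loop
around the hyperplane $\lambda_{\{1,2\},2}=0$, near a point lying on no other of these
hyperplanes. The loop changes the sign of $s_2$ in the solutions with support $\{1,2\}$ and
fixes all other solutions. It therefore exchanges exactly two classes.

\smallskip
\noindent\emph{Step 3: $\mathcal G$ is doubly transitive.} If $s$ and $\lambda s$ are nonzero
solutions, then $(\lambda^3-\lambda)c(s)=0$, so $\lambda=\pm1$. Thus solutions in distinct
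classes are linearly independent. For independent $s,u$, the image of the map
$M\mapsto(Ms,Mu)$ on symmetric matrices is $\{(x,x'):u^Tx=s^Tx'\}$; by a congruence it
suffices to check this for $s=e_1$, $u=e_2$. Hence the triples $(M,s,u)$, with $s,u$
independent solutions of~\eqref{eq:cubic}, form an affine bundle over a Zariski open subset of
the hypersurface $u^Tc(s)-s^Tc(u)=0$. With $\mathrm i=\sqrt{-1}$,
\[
u^Tc(s)-s^Tc(u)=(s\circ u)^TK(s\circ s-u\circ u)
=\frac{Q(s+\mathrm iu)-Q(s-\mathrm iu)}{8\mathrm i}.
\]
The gradient of the form $Q(x)-Q(x')$ vanishes only at the origin of $\C^{2r}$. This form is
therefore irreducible, since two nonconstant factors would have a common nonzero root, at which
the gradient would vanish. So the variety of triples is irreducible, and its part over
$\Omega$ is connected. Consequently $\mathcal G$ is doubly transitive, and
$\mathcal G=\mathfrak S_\nu$ by Step~2.

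\smallskip
\noindent\emph{Step 4: rational data.} The solutions of~\eqref{eq:cubic} are the critical
points of $2s^TMs+Q(s)$, and the critical values are $-Q(s)$. Along a local branch $s(M)$, the
function $Q(s(M))$ thus has gradient $-2ss^T$. Distinct classes therefore give distinct
functions. It follows that
\[
\chi_M(z)=\prod_{\{s,-s\}}\big(z-Q(s)\big)
\]
is a separable polynomial of degree $\nu$ over the field $\Q(M)$ of rational functions in the
entries of $M$, over which~\eqref{eq:cubic} is defined. Its Galois group over $\C(M)$ is the
monodromy group~\cite{Har}, so its group over $\Q(M)$ is also $\mathfrak S_\nu$. By Hilbert's
irreducibility theorem~\cite[Chapter~3]{Ser}, the rational points at which a separable
polynomial over $\Q(M)$ keeps its Galois group are dense in the Euclidean topology, even after
a proper subvariety is removed. Hence the rational $M\in\Omega$ for which $\chi_M$ has group
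$\mathfrak S_\nu$ over $\Q$ are dense among the real symmetric matrices.

\smallskip
\noindent\emph{Step 5: the optimal value is a root.} At $M_0=\diag(-1,1,\dots,1)$, the vector
$e_1$ solves~\eqref{eq:cubic}, with nonsingular Jacobian $\diag(2,1+K_{21},\dots,1+K_{r1})$.
For real $M$ near $M_0$ there is thus a real solution $s$ near $e_1$. The matrix
$Y=M+K\circ ss^T$ satisfies $Ys=0$ and is close to $\diag(0,1,\dots,1)$, so $Y\succeq0$. For
every $Y'\succeq0$,
\[
\langle W\circ(Y-M),Y'-Y\rangle=s^TY's\ge0 .
\]
Hence $Y=\hat Y$ and $\opt=\|K\circ ss^T\|_W^2=Q(s)$. Choosing $M$ near $M_0$ as in Step~4
proves the first assertion.

\smallskip
\noindent\emph{Step 6: no formula.} The permitted operations stay within a tower
$\Q=\mathbb F_0\subseteq\dots\subseteq\mathbb F_k$ in which each step is a Galois extension
whose group is solvable or has order at most $(\nu-1)!$. Let $\mathcal G_j$ be the Galois group
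of $\chi_M$ over $\mathbb F_j$. Then $\mathcal G_{j+1}$ is normal in $\mathcal G_j$, and
$\mathcal G_j/\mathcal G_{j+1}$ is a quotient of
$\operatorname{Gal}(\mathbb F_{j+1}/\mathbb F_j)$. Suppose that $\mathcal G_j$ contains the
alternating group $\mathfrak A_\nu$. As $\nu\ge13$, the group $\mathcal G_{j+1}$ either
contains $\mathfrak A_\nu$ or is trivial. It cannot be trivial, because $\mathcal G_j$ is not
solvable and has order at least $\nu!/2>(\nu-1)!$. By induction, $\chi_M$ is irreducible over
$\mathbb F_k$, so $\opt\notin\mathbb F_k$. Since $\opt$ is a polynomial with rational
coefficients in the entries of the optimal matrix, these entries do not all lie in
$\mathbb F_k$.
\end{proof}

\section{Conclusion}

We have reduced the PSDP problem to a subproblem whose conditioning does not depend on $X$.
The reduction rests on the fact that the heavily weighted entries couple different scales of
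the singular values, while feasibility can be restored within the scales. It replaces the
factor $\kappa$ in the iteration bound of~\cite{GS} by $\sqrt{\min\{r,\log2\kappa\}}$ for a
fixed relative accuracy, and by a constant for a fixed accuracy relative to $\|B\|_F$. Linear
convergence is preserved, and an exact formula of the usual kind does not exist. We have not
optimized the constant in~\eqref{eq:alg2}, and we do not know whether its exponent $4/3$ can be
raised to $2$.

\end{document}
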